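\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\vf}{{\bm f}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vd}{{\bm d}}
\newcommand{\vn}{{\bm n}}
\newcommand{\vs}{{\bm s}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\ud}{\underline{d}}
\newcommand{\softO}{\widetilde{O}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\jac}{\operatorname{jac}}
\newcommand{\mah}{\mathsf{m}}

\newtheorem{theorem}{Theorem}
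\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the bit complexity bound\\
for multi-homogeneous polynomial system solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safey El Din and Schost gave a probabilistic algorithm that computes the
nonsingular solutions of a square multi-homogeneous system with integer
coefficients, given a straight-line program for the system and an oracle
for random primes. Up to polynomial factors in the program size, the
degree and the number of variables, its bit complexity is essentially
the product of the multi-homogeneous B\'ezout number and its arithmetic
analogue.

We give a shorter proof of their theorem, with the same hypotheses and
the same probability of success. The bounds on the homotopy, on the
height of the output and on the unlucky primes all come from one
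resultant. We bound this resultant directly, by replacing its arguments
one at a time by products of linear forms. No arithmetic intersection
theory and no generalized power series are needed.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

This paper is about the number of bit operations needed to solve a
polynomial system whose variables come in blocks. Fix positive integers
$\vn=(n_1,\dots,n_m)$ with sum $N$, and let $\vX=(\vX_1,\dots,\vX_m)$,
where $\vX_j=(X_{j,1},\dots,X_{j,n_j})$. For a system
$\vf=(f_1,\dots,f_N)$ over a field $\KK$, let $\jac(\vf)$ be its Jacobian
matrix and $J$ the determinant of that matrix. The object to be computed
is the finite set
\[
Z(\vf)=\{\vx\in\overline{\KK}{}^N \mid \vf(\vx)=0,\ J(\vx)\neq 0\}.
\]
Nothing is assumed about the other zeros of $\vf$, which may form
components of positive dimension.

For $\KK=\QQ$, Safey El Din and Schost~\cite[Theorem~1]{SaSc18} showed
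that the cost of this computation is governed by the degrees of the
$f_i$'s in the separate blocks, and they applied this to polynomial
minimization. Our purpose is to derive their theorem from textbook
facts, by a short argument.

\subsection{Bit size and data structures}

\subsubsection{Multi-degree and height}

Let $\vd=(\ud_1,\dots,\ud_N)$, with
$\ud_i=(d_{i,1},\dots,d_{i,m})\in\mathbb{N}^m$. The system $\vf$ has
\emph{multi-degree at most} $\vd$ if $f_i$ has degree at most $d_{i,j}$ in
$\vX_j$ for all $i,j$. The \emph{height} of a polynomial $f$ over $\QQ$,
with least common denominator $v$, is the logarithm of the largest
absolute value among $v$ and the coefficients of $vf$. Logarithms are
natural. Given height bounds $\vs=(s_1,\dots,s_N)$, with $s_i\ge0$, put
\[
s=\max_i s_i,\qquad \dd=\max_i\sum_j d_{i,j},\qquad
\omega_i=\sum_j d_{i,j}\log(n_j+1),\qquad \eta_i=s_i+\omega_i .
\]
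Write $\chi_i=d_{i,1}\vartheta_1+\dots+d_{i,m}\vartheta_m$. We denote by
$\sC$ and $\sH$ the sums of the coefficients of, respectively,
\[
\prod_{i=1}^N\chi_i\quad\text{and}\quad\prod_{i=1}^N(\eta_i\zeta+\chi_i)
\qquad\text{modulo }
\langle\zeta^2,\vartheta_1^{n_1+1},\dots,\vartheta_m^{n_m+1}\rangle .
\]
These are the numbers $\sC_\vn(\vd)$ and $\sH_\vn(\bm\eta,\vd)$
of~\cite{SaSc18}. If $\sC=0$, every term in the expansion of the
determinant $J$ is zero, so $Z(\vf)$ is empty and there is nothing to
compute. We assume $\sC\ge1$ throughout.

\subsubsection{Zero-dimensional parametrizations}

We number the coordinates of a point $\vx$ as $x_1,\dots,x_N$, and we
identify a linear form $\lambda$ with its vector of coefficients. A
\emph{zero-dimensional parametrization} $((q,v_1,\dots,v_N),\lambda)$ is
given by a monic squarefree $q\in\QQ[T]$, polynomials $v_k\in\QQ[T]$ of
smaller degree, and a linear form $\lambda$ over $\QQ$, subject to
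\begin{equation}\label{eq:param}
\lambda(v_1,\dots,v_N)=Tq'-\deg(q)\,q .
\end{equation}
The right-hand side is $Tq'\bmod q$. The parametrization describes the
set of values of $(v_1/q',\dots,v_N/q')$ at the roots of $q$, and its
\emph{degree} is $\deg(q)$. The empty set is described by $q=1$. If
$\lambda$ is injective on a finite set $Z$ defined over $\QQ$, the
parametrization of $Z$ with linear form $\lambda$ is
\begin{equation}\label{eq:interp}
q=\prod_{\vx\in Z}(T-\lambda(\vx)),\qquad
v_k=\sum_{\vx\in Z}x_k\prod_{\vx'\in Z\setminus\{\vx\}}(T-\lambda(\vx')).
\end{equation}

\subsection{Main result}

The model is that of~\cite{SaSc18}. The input is a straight-line program
with operations $+,-,\times$. An oracle $\mathscr{O}$ answers a query $B$
with a uniformly random prime in $\{B+1,\dots,2B\}$. The notation
$\softO$ hides factors that are polylogarithmic in its argument.

\begin{theorem}\label{thm:main}
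Let $\vf=(f_1,\dots,f_N)$ have multi-degree at most $\vd$, with
$\sC\geq1$, and heights at most $\vs$. Let $\Gamma$ be a straight-line
program of size $L$ for $\vf$, with integer constants of height at
most~$b$. There is a randomized algorithm with input $(\Gamma,\vd,\vs)$
that has the following properties.
\begin{itemize}
\item With probability at least $21/32$, it returns a zero-dimensional
parametrization of $Z(\vf)$. Otherwise, it returns a zero-dimensional
parametrization of degree less than $|Z(\vf)|$, or {\sf fail}.
\item It makes one query to $\mathscr{O}$, with $B=O(N\dd\,\sC\sH)$, and
it always stops after
\[
\softO\bigl(Lb+\sC\sH\,(L+N\dd+N^3)\,N\bigr)
\]
bit operations.
\item The polynomials it returns have degree at most $\sC$ and height
$O(\sH+\sC\log(N\sC))$.
\end{itemize}
\end{theorem}

This contains Theorem~1 of~\cite{SaSc18}, which states the running time
\[
\softO\bigl(Lb+\sC\sH\,(L+N\dd+N^2)\,N(\log(s)+N)\bigr),
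\]
the height $\softO(\sH+N\sC)$ and the query $B=s\dd^{O(N)}$. Indeed,
$L+N\dd+N^3\le(L+N\dd+N^2)N$, and we have $\sC\le\dd^N$ and
$\sH\le\dd^N+\dd^{N-1}\sum_i\eta_i$. (In the expressions $\log(s)$ and
$s\dd^{O(N)}$, one has to read $s\ge1$ and $\dd\ge2$, there as well as
here.) The small gain in the estimates is only a matter of bookkeeping;
our contribution is the proof.

\subsection{Related work}

\subsubsection{Symbolic homotopies}

We keep the outline of the algorithm in~\cite{SaSc18}: a homotopy modulo
a prime $p$, followed by $p$-adic lifting. Starting from products of
linear forms goes back to Morgan and Sommese~\cite{MoSo87}. The start
system below is the one that~\cite{SaSc18} takes
from~\cite{HeJeSaSo02,JeSa07}. Symbolic homotopies for sparse and for
determinantal systems are in~\cite{JeMaSoWa09,HaSaScVu21}, and the
lifting step is due to Giusti, Lecerf and Salvy~\cite{GiLeSa01}.

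The analysis in~\cite{SaSc18} has four separate ingredients.
\begin{enumerate}
\item The height of the output is bounded in the arithmetic Chow ring of
D'Andrea, Krick and Sombra~\cite{DaKrSo13}, using their results on
intersections, products and projections.
\item The precision of the homotopy comes from a multi-homogeneous degree
bound for a curve, combined with the bounds of~\cite{Schost03} on
parametric resolutions.
\item At the target system, all branches are expanded as generalized
power series, since Puiseux series do not suffice in characteristic $p$.
One then controls the valuations of the unbounded branches and shows that
only one branch ends at each nonsingular zero.
\item The unlucky primes are counted with the results of~\cite{DaMoScWuXi05}.
(See~\cite{ElSc26} for recent bounds of this kind in any dimension.)
\end{enumerate}
None of these is used here. We substitute the homotopy into a resultant,
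and we only need to know that each nonsingular zero of $\vf$ gives a
linear factor of the leading coefficient. The multiplicities and the
other factors do not matter. This device is Canny's generalized
characteristic polynomial~\cite{Canny90}, extended to sparse systems by
Rojas~\cite{Rojas99}. Reading coordinates from a quotient of derivatives,
whatever the multiplicity, is the principle of the rational univariate
representation~\cite{AlBeRoWo96,Rouillier99}.

\subsubsection{Heights of resultants}

Heights of resultants were used to bound the solutions of sparse systems
by Emiris, Mourrain and Tsigaridas~\cite{EmMoTs10} and by Mantzaflaris,
Schost and Tsigaridas~\cite{MaScTs17}; these works are the closest to our
treatment of heights. Mart\'inez and Sombra~\cite{MaSo19} obtain such
bounds from arithmetic intersection theory on toric varieties.

The inequality on the resultant that we need is not new. Sombra proved a
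sharper one for sparse resultants~\cite[Lemma~1.3]{Sombra04}; see
also~\cite[Proposition~3.15]{DaSo15}. His argument amplifies an earlier
height estimate, obtained from toric varieties or from Canny--Emiris
matrices, by means of the degree and product formulas of Pedersen and
Sturmfels. To leave no work inside a citation, we prove what we need from
the definition. The comparison of a form with a product of linear forms
is in the tradition of Nesterenko and Philippon~\cite{Philippon86}; see
also~\cite[Lemma~2.1]{KrPaSo01}. We apply it to every argument of the
resultant in turn, after which only determinants are left and Hadamard's
inequality concludes. The multi-homogeneous B\'ezout bound for $Z(\vf)$
is obtained along the way.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} lists the standard facts we use, and states the
properties of the resultant and the height bound. The homotopy over
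$\FF_p$ is in Section~\ref{sec:homotopy}, and Theorem~\ref{thm:main} is
proved in Section~\ref{sec:main}. The two propositions of
Section~\ref{sec:prelim} are proved in Section~\ref{sec:res}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notions}\label{ssec:basic}

\paragraph{Norms.}
For a complex polynomial $P$, let $\|P\|_1$ be the sum of the moduli of
its coefficients; this norm is submultiplicative. For $\vx\in\CC^N$, put
$|\vx|=\max(1,|x_1|,\dots,|x_N|)$. As $\binom{n+d}{d}\le(n+1)^d$, there
are at most $e^{\omega_i}$ monomials of multi-degree at most $\ud_i$. So
$\|f_i\|_1\le e^{\eta_i}$ for the system of Theorem~\ref{thm:main}.

The \emph{Mahler measure} $\mah(P)$ of $P\ne0$ is the mean value of
$\log|P|$ on the unit torus, where all variables have modulus one. It is
additive on products. By Jensen's formula, it is at least the Mahler
measure of the leading coefficient of $P$ in any one variable. Hence
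\begin{equation}\label{eq:mahler}
\mah(P)\ge0\ \text{ if $P$ has integer coefficients},\qquad
\mah(a_1Y_1+\dots+a_rY_r)\ge\log\max_k|a_k| .
\end{equation}

\paragraph{Arithmetic.}
The following take quasi-linear time~\cite{GaGe03}: multiplication,
division by a monic polynomial, extended gcd over $\ZZ$ and in
$\FF_p[T]$, and rational reconstruction. The last operation recovers a
fraction in $\FF_p(t)$, with numerator and denominator of degree at most
$M$ and no pole at $0$, from its expansion modulo $t^{2M+1}$. It also
recovers a rational number, with numerator and denominator bounded by
$\Lambda$ and denominator prime to $p$, from its residue modulo
$p^\kappa>2\Lambda^2$. Over any commutative ring, the determinant and
adjugate of an $N\times N$ matrix take $O(N^4)$ ring
operations~\cite{Berkowitz84}.

\paragraph{Newton iteration.}
Suppose that a square system $\vf$ vanishes at $\vx$ modulo an ideal $I$,
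and that $J(\vx)$ is a unit. By Taylor's formula, $\vf$ vanishes modulo
$I^2$ at $\vx-\jac(\vf)(\vx)^{-1}\vf(\vx)$. In particular, a nonsingular
zero modulo $t$ of a system over $\KK[[t]]$ lifts to a zero in
$\KK[[t]]^N$.

\paragraph{Random choices.}
A nonzero polynomial of degree $\delta$ in $N$ variables vanishes on at
most a fraction $\delta/|S|$ of a grid $S^N$ (the Schwartz--Zippel
lemma~\cite{GaGe03}). For $B\ge21$, there are at least $B/(2\log B)$
primes in $\{B+1,\dots,2B\}$~\cite[Corollary~3]{RoSc62}.

\subsection{The resultant and the height bound}

Add the multi-degree $\ud_0=(1,\dots,1)$, and define $\chi_0$ and
$\omega_0$ by the same formulas as before. For $0\le i\le N$, let $M_i$
be the coefficient of $\vartheta_1^{n_1}\cdots\vartheta_m^{n_m}$ in
$\prod_{0\le k\le N,\,k\ne i}\chi_k$, and put $M=M_1+\dots+M_N$.
Expanding the products that define $\sC$ and $\sH$ gives
\[
\sC=M_0,\qquad \sH=\sC+\eta_1M_1+\dots+\eta_NM_N .
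\]
For $i\ge1$, we have $\chi_i\le(\sum_jd_{i,j})\chi_0$ coefficientwise, so
$1\le\sC\le(\sum_jd_{i,j})M_i$. Therefore $M_i\ge1$,
$\eta_i\ge\omega_i\ge\log2$ and $\eta_iM_i\ge\sC\log2$. Summing over $i$,
we obtain
\begin{equation}\label{eq:ineq}
N\sC\log2\le\sH,\qquad M\log2\le\sH,\qquad \eta_1+\dots+\eta_N\le\sH .
\end{equation}

Let $\PP^\vn=\PP^{n_1}\times\dots\times\PP^{n_m}$. A polynomial $F_i$ of
multi-degree at most $\ud_i$ is identified with its homogenization of
multi-degree exactly $\ud_i$, using new variables $X_{j,0}$. This gives a
meaning to its zeros in $\PP^\vn$.

\begin{proposition}\label{prop:res}
There is a polynomial $\Res$ over $\ZZ$, in the coefficients of
polynomials $F_0,\dots,F_N$ of multi-degrees at most $\ud_0,\dots,\ud_N$,
with the following properties.
\begin{enumerate}
\item[(i)] Over any algebraically closed field, $\Res(F_0,\dots,F_N)=0$
if and only if $F_0,\dots,F_N$ have a common zero in $\PP^\vn$.
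\item[(ii)] Its degree in the coefficients of $F_i$ is at most $M_i$.
\item[(iii)] For complex $F_0,\dots,F_N$,
\[
|\Res(F_0,\dots,F_N)|\le
\prod_{i=0}^N\bigl(e^{\omega_i/2}\max(1,\|F_i\|_1)\bigr)^{M_i}.
\]
\end{enumerate}
\end{proposition}

The resultant is only a tool for the analysis; the algorithm never
computes it. From now on, $\vU=(U_1,\dots,U_N)$ are new variables, and
$\vU\cdot\vx=U_1x_1+\dots+U_Nx_N$.

\begin{proposition}\label{prop:height}
Let $\vf$ be a system over $\ZZ$ of multi-degree at most $\vd$ and heights
at most $\vs$. There is a positive integer $c$ such that
\[
\Phi=c\prod_{\vx\in Z(\vf)}(T-\vU\cdot\vx)\in\ZZ[T,\vU]
\qquad\text{and}\qquad
c\prod_{\vx\in Z(\vf)}|\vx|\le e^{4\sH}.
\]
\end{proposition}

\section{The multi-homogeneous homotopy}\label{sec:homotopy}

\subsection{Main statement}

Let $\lambda$ be a linear form, and let $\mathbb{B}$ be $\ZZ/p^\kappa\ZZ$ or the
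ring $\ZZ_p$ of $p$-adic integers. A \emph{regular pair} for
$(\vf,\lambda)$ over $\mathbb{B}$ is a monic $q\in\mathbb{B}[T]$, squarefree
modulo $p$, together with a vector $\vy$ of $N$ elements of
$\mathbb{B}[T]/\langle q\rangle$ such that
\[
\vf(\vy)=0,\qquad\lambda(\vy)=T,\qquad J(\vy)\text{ is a unit}.
\]
We allow $q=1$. Over $\FF_p$ or $\ZZ_p$, the values of $\vy$ at the roots
of $q$ are $\deg(q)$ distinct points of $Z(\vf)$, with coordinates in
$\overline{\FF}_p$ or $\overline{\QQ}_p$. To shorten the cost estimates,
put
\[
\Theta=(L+N\dd+N^3)N .
\]

\begin{proposition}\label{prop:homotopy}
Let $p>\max(8\sC^2,N\dd)$ be a prime. Let $\vf$ be a system over $\FF_p$
of multi-degree at most $\vd$, given by a straight-line program of size
$L$. Then $|Z(\vf)|\le\sC$. For any $\lambda\in\{1,\dots,8\sC^2\}^N$, one
can compute a regular pair $(q,\vy)$ for $(\vf,\lambda)$ over $\FF_p$ in
$\softO(\sC\sH\Theta\log p)$ bit operations, in such a way that
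$\deg(q)=|Z(\vf)|$ for at least $7/8$ of these $\lambda$.
\end{proposition}

\subsection{The start system}

For $\alpha=1,2,\dots$ and each block $j$, consider the linear form
\[
X_{j,1}+\alpha X_{j,2}+\dots+\alpha^{n_j-1}X_{j,n_j}+\alpha^{n_j}X_{j,0}.
\]
Let $g_i$ be a product of such forms, with $d_{i,j}$ factors from block
$j$. Within each block we use the values $\alpha=1,2,\dots$ in order, so
that no form occurs twice in $\vg=(g_1,\dots,g_N)$.

\begin{lemma}\label{lem:start}
In characteristic zero or greater than $N\dd$, the system $\vg$ has
exactly $\sC$ zeros in $\PP^\vn$. They are affine, nonsingular and
defined over the prime field.
\end{lemma}

\begin{proof}
By Vandermonde's formula, $n_j+1$ of the forms used in block $j$ have no
common zero in $\PP^{n_j}$, while $n_j$ of them have exactly one, which
is affine. At a zero of $\vg$, each of the $N$ polynomials $g_i$ has a
vanishing factor. Since $N=\sum_jn_j$, each has exactly one, and exactly
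$n_j$ of these factors belong to block $j$. Conversely, each such choice
of factors determines one zero, and $\sC$ is the number of choices. At
this zero, the rows of $\jac(\vg)$ are nonzero multiples of the gradients
of the chosen forms, which are linearly independent.
\end{proof}

\begin{lemma}\label{lem:enum}
One can list these $\sC$ choices of factors, and compute $M_0,\dots,M_N$,
in $\softO(N^4\sH)$ bit operations.
\end{lemma}

\begin{proof}
It is enough to list the maps $\sigma$ from equations to blocks that take
each value $j$ exactly $n_j$ times and satisfy $d_{i,\sigma(i)}>0$; each
one accounts for $\prod_id_{i,\sigma(i)}$ choices. Join equation $i$ to
the variables of the blocks $j$ with $d_{i,j}>0$. The maps $\sigma$ are
those induced by perfect matchings of this bipartite graph.

Backtrack on $\sigma(1),\sigma(2),\dots$, keeping a perfect matching
compatible with the current prefix. Prescribing one more value removes at
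most one edge of that matching. So one search for an augmenting path, in
$O(N^2)$ steps, either repairs the matching or shows that the longer
prefix has no completion. At most $N\sC$ prefixes are extended, each in
at most $N$ ways, for a total of $O(N^4\sC)$ steps. With $\ud_0$ in place
of $\ud_i$, the same procedure computes $M_i$ in $O(N^4M_i)$ steps. We
conclude by~\eqref{eq:ineq}.
\end{proof}

\subsection{The resultant along the homotopy}

Our homotopy is $\vg+t\vf$, so the target system is reached at
$t=\infty$. In the next lemma $\vg$ is arbitrary, because we will use it
again in Section~\ref{sec:res} with generic coefficients.

\begin{lemma}\label{lem:pencil}
Let $\vf$ and $\vg$ be systems of multi-degree at most $\vd$ over a field
$\KK$. The polynomial
\[
R(t,T,\vU)=\Res(T-\vU\cdot\vX,\ g_1+tf_1,\ \dots,\ g_N+tf_N)
\]
has degree at most $M$ in $t$ and at most $\sC$ in $(T,\vU)$. Suppose that
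$R\neq0$, and let $R_\infty(T,\vU)$ be its leading coefficient in $t$.
Then $T-\vU\cdot\vx$ divides $R_\infty$ for every $\vx\in Z(\vf)$. In
particular, $|Z(\vf)|\le\sC$.
\end{lemma}

\begin{proof}
The degree bounds are Proposition~\ref{prop:res}(ii). Newton iteration
lifts $\vx$ to a zero $\vx(\tau)\in\overline{\KK}[[\tau]]^N$ of
$\vf+\tau\vg$, which is also a zero of $\vg+\tau^{-1}\vf$. By
Proposition~\ref{prop:res}(i), $R(\tau^{-1},\vU\cdot\vx(\tau),\vU)=0$.
Multiplying by $\tau^{\deg_tR}$ and setting $\tau=0$ gives
$R_\infty(\vU\cdot\vx,\vU)=0$.
\end{proof}

For the start system $\vg$, we have
\begin{equation}\label{eq:nonzero}
R(0,1,0)=\Res(1,\vg)\neq0,
\end{equation}
since $F_0=1$ homogenizes to $X_{1,0}\cdots X_{m,0}$ and all zeros of
$\vg$ are affine.

In the rest of this section, $\KK=\FF_p$ and $\vg$ is the start system.
Its zeros lift to distinct zeros
$\vx^{(1)},\dots,\vx^{(\sC)}\in\FF_p[[t]]^N$ of $\vg+t\vf$. By
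Proposition~\ref{prop:res}(i), each $T-\vU\cdot\vx^{(\nu)}$ divides $R$.
The degree of $R$ in $(T,\vU)$ leaves no room for other factors, so
\[
R=a(t)\prod_{\nu=1}^{\sC}\bigl(T-\vU\cdot\vx^{(\nu)}\bigr).
\]
Here $a$ is the coefficient of $T^\sC$ in $R$. It is thus a polynomial of
degree at most $M$, and $a(0)\ne0$ by~\eqref{eq:nonzero}. Define
$Q,V_1,\dots,V_N\in\FF_p[[t]][T]$ by
\begin{equation}\label{eq:QV}
Q=\prod_\nu\bigl(T-\lambda(\vx^{(\nu)})\bigr),\qquad
\frac{V_k}{Q}=\sum_\nu\frac{x^{(\nu)}_k}{T-\lambda(\vx^{(\nu)})}.
\end{equation}
Then, for every $\lambda$,
\begin{equation}\label{eq:aQ}
aQ=R(t,T,\lambda),\qquad
aV_k=-\frac{\partial R}{\partial U_k}(t,T,\lambda).
\end{equation}
So the coefficients of $Q$ and $V_k$ are fractions in $t$ whose numerators
and denominators have degree at most $M$.

\subsection{The algorithm and proof of Proposition~\ref{prop:homotopy}}

Below, the degree of a fraction is the degree of its numerator minus that
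of its denominator, and gcds are monic.

\medskip\noindent\textbf{Algorithm 1} (solving modulo $p$).
\begin{enumerate}
\item Compute the zeros of $\vg$. Deduce $\vx^{(1)},\dots,\vx^{(\sC)}$
modulo $t^{2M+1}$ by Newton iteration.
\item Compute $Q,V_1,\dots,V_N$ modulo $t^{2M+1}$, and reconstruct their
coefficients in $\FF_p(t)$.
\item Let $\delta$ be the largest degree of these coefficients. Let
$(r,w_1,\dots,w_N)$ be the value of $t^{-\delta}(Q,V_1,\dots,V_N)$ at
$t=\infty$. If $r$ is constant, return the pair with $q=1$.
\item Write each $w_k/r'$ in lowest terms. Let $q$ be the monic squarefree
part of $r$, deprived of the factors it shares with the denominators of
these fractions. Put $y_k=w_k/r'\bmod q$.
\item Replace $q$ by $\gcd(q,f_1(\vy),\dots,f_N(\vy),\lambda(\vy)-T)$, and
then by $q/\gcd(q,J(\vy))$. Return $(q,\vy\bmod q)$.
\end{enumerate}
In Step~4 we have $1\le\deg(r)\le\sC<p$. So $r'\ne0$, and the squarefree
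part of $r$ is $r/\gcd(r,r')$. Step~5 makes the output a regular pair for
every $\lambda$. The bound $|Z(\vf)|\le\sC$ follows from
Lemma~\ref{lem:pencil} and~\eqref{eq:nonzero}.

\paragraph{Probability.}
We may suppose that $Z(\vf)$ is not empty. For $\vx\in Z(\vf)$,
Lemma~\ref{lem:pencil} allows us to write
\[
R_\infty=(T-\vU\cdot\vx)^{\mu_\vx}S_\vx,\qquad
1\le\mu_\vx\le\sC,\qquad S_\vx(\vU\cdot\vx,\vU)\ne0 .
\]
The polynomial $\prod_\vx S_\vx(\vU\cdot\vx,\vU)$ is nonzero and has
degree at most $\sC^2$. Hence it does not vanish at $\lambda$ for at least
$7/8$ of the choices. Fix such a $\lambda$.

Then $R_\infty(T,\lambda)$ is not constant, and~\eqref{eq:aQ} shows that
$\delta=\deg_tR-\deg a$. Up to one common nonzero scalar, we thus have
\[
r=R_\infty(T,\lambda),\qquad
w_k=-\frac{\partial R_\infty}{\partial U_k}(T,\lambda).
\]
For $\vx\in Z(\vf)$, cancelling $(T-\lambda(\vx))^{\mu_\vx-1}$ gives
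\[
\frac{w_k}{r'}=
\left.\frac{\mu_\vx x_kS_\vx-(T-\vU\cdot\vx)\,\partial S_\vx/\partial U_k}
{\mu_\vx S_\vx+(T-\vU\cdot\vx)\,\partial S_\vx/\partial T}\right|_{\vU=\lambda}.
\]
At $T=\lambda(\vx)$, the denominator on the right is
$\mu_\vx S_\vx(\lambda(\vx),\lambda)$. It is nonzero because $\mu_\vx<p$,
and the fraction takes the value $x_k$. So $\lambda(\vx)$ is a root of $q$
after Step~4, and $\vy$ takes the value $\vx$ there. This root survives
Step~5. Every point of $Z(\vf)$ is therefore found.

\paragraph{Cost.}
After Lemma~\ref{lem:enum}, each zero of $\vg$ is obtained by solving a
linear system of size $N$. By propagating gradients through the
straight-line program, we evaluate $\vf$ and $\jac(\vf)$ in $O(NL+N^2)$
ring operations. The product rule gives $\vg$ and $\jac(\vg)$ in
$O(N^2\dd)$ operations. With the adjugate formula, a Newton step thus
costs $O(\Theta)$ ring operations and the inversion of one unit. Step~1
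takes $\softO(\sC M\Theta)$ operations in $\FF_p$.

Adding the fractions in~\eqref{eq:QV} along a binary tree, we perform
Steps~2 and~3 in $\softO(N\sC M)$ operations. Steps~4 and~5 take
$\softO(\sC\Theta)$ operations. Since $M=O(\sH)$,
Proposition~\ref{prop:homotopy} is proved.

\section{The main algorithm: proof of Theorem~\ref{thm:main}}\label{sec:main}

Let now $\vf$ be as in Theorem~\ref{thm:main}, and let $c$ and $\Phi$ be
given by Proposition~\ref{prop:height}. Using Lemma~\ref{lem:enum} and
integer upper bounds on the $\eta_i$'s, we compute an integer $h$ with
$4\sH\le h=O(\sH)$. We put
\[
B=32N\dd\,\sC h .
\]
Every prime $p>B$ satisfies the assumption of
Proposition~\ref{prop:homotopy}. For such a prime, we fix an embedding of
$\overline{\QQ}$ in $\overline{\QQ}_p$. Nonsingular zeros are isolated,
hence algebraic, so $Z(\vf)$ is the same over both fields.

\subsection{The choice of the prime}

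\begin{lemma}\label{lem:prime}
At least $3/4$ of the primes $p$ in $\{B+1,\dots,2B\}$ satisfy
$|Z(\vf\bmod p)|\ge|Z(\vf)|$.
\end{lemma}

\begin{proof}
Let $\vx\in Z(\vf)$. Substituting the $k$th unit vector for $\vU$ in $\Phi$
shows that $cx_k$ is an algebraic integer. As $\deg(J)\le N\dd$, the
product
\[
A=c\prod_{\vx\in Z(\vf)}c^{N\dd}J(\vx)
\]
is a nonzero algebraic integer. It is invariant under conjugation, so it
lies in $\ZZ$. The entries in row $i$ of $\jac(\vf)$ have norms that add
up to at most $\dd\|f_i\|_1$, so $\|J\|_1\le\dd^Ne^h$ by~\eqref{eq:ineq}.
We also have $c|\vx|\le e^h$, and $|Z(\vf)|\le\sC$ by
Lemma~\ref{lem:pencil} and~\eqref{eq:nonzero}. Hence
\[
\log|A|\le h+\sC(N\log\dd+h+N\dd h)\le4N\dd\,\sC h=B/8 .
\]
At most $B/(8\log B)$ primes greater than $B$ divide $A$, which is at most
a quarter of the primes in our range.

Suppose that $p$ does not divide $A$. Then all $\vx\in Z(\vf)$ are
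$p$-adically integral and all $J(\vx)$ are units, so these points reduce
to points of $Z(\vf\bmod p)$. If $\vx\ne\vx'$ had the same reduction, the
$p$-adic maximum norm $\varepsilon$ of $\vx'-\vx$ would satisfy
$0<\varepsilon<1$. The vector $\jac(\vf)(\vx)(\vx'-\vx)$ would have norm
$\varepsilon$, because $J(\vx)$ is a unit, and norm at most
$\varepsilon^2$, by Taylor's formula. Reduction is therefore injective.
\end{proof}

\subsection{The lifting algorithm}

The next lemma is the lifting step of~\cite{GiLeSa01}. We include its
proof for completeness.

\begin{lemma}\label{lem:lift}
A regular pair $(q,\vy)$ modulo $p^\kappa$, with $\deg(q)\le\sC$, can be
lifted to a regular pair modulo $p^{2\kappa}$ in
$\softO(Lb+\sC\Theta\kappa\log p)$ bit operations.
\end{lemma}

\begin{proof}
Lift $q$ and $\vy$ arbitrarily to $\mathbb{B}=\ZZ/p^{2\kappa}\ZZ$, keeping $q$
monic. One Newton step in $\mathbb{B}[T]/\langle q\rangle$ gives $\vz$ with
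$\vf(\vz)=0$ and $\vz\equiv\vy\bmod p^\kappa$. The defect
$\Delta=\lambda(\vz)-T$, reduced modulo $q$, is a multiple of $p^\kappa$.
For $P\in\mathbb{B}[T]$, put
\[
P^*=P-(\Delta P'\bmod q).
\]
The product of two multiples of $p^\kappa$ is zero, so
$P^*(T+\Delta)\equiv P\bmod q$. Apply this to $q$ and to the entries of
$\vz$. We see that $T\mapsto T+\Delta$ defines a homomorphism
$\mathbb{B}[T]/\langle q^*\rangle\to\mathbb{B}[T]/\langle q\rangle$ that sends
$\vz^*$ to $\vz$. It is the identity modulo $p$, and both sides are free
of the same rank, so it is an isomorphism. It sends $\vf(\vz^*)$ and
$\lambda(\vz^*)-T$ to zero. Thus $(q^*,\vz^*)$ is a regular pair, and it
reduces to $(q,\vy)$ modulo $p^\kappa$.

The work consists of reducing the constants of $\Gamma$, doing $O(\Theta)$
operations in $\mathbb{B}[T]/\langle q\rangle$, and inverting $J(\vy)$. The
inverse is found modulo $p$ by an extended gcd, and lifted by Newton
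iteration.
\end{proof}

\noindent\textbf{Algorithm 2} (solving over $\QQ$).
\begin{enumerate}
\item Compute $B$, and obtain $p$ from $\mathscr{O}$. Independently, draw
$\lambda$ uniformly in $\{1,\dots,8\sC^2\}^N$. Put
$\Lambda=3^h\,\sC\,(1+\|\lambda\|_1)^\sC$.
\item Run Algorithm~1 on $\vf\bmod p$ and $\lambda$.
\item Apply Lemma~\ref{lem:lift} repeatedly, until we have a regular pair
$(q,\vy)$ modulo some $p^\kappa>2\Lambda^2$. Put $v_k=q'y_k\bmod q$.
\item Reconstruct the coefficients of $q,v_1,\dots,v_N$ as fractions with
numerator and denominator bounded by $\Lambda$, and denominator prime to
$p$. If this is possible, if the least common denominator is at most
$\Lambda$, and if~\eqref{eq:param} holds, return
$((q,v_1,\dots,v_N),\lambda)$. Otherwise return {\sf fail}.
\end{enumerate}

\paragraph{Correctness.}
An output other than {\sf fail} is a zero-dimensional parametrization,
because $q$ is monic and squarefree modulo $p$, and~\eqref{eq:param} has
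been checked. Its degree is at most $\sC$, and its height is at most
$2\log\Lambda=O(\sH+\sC\log(N\sC))$.

If Step~3 were continued indefinitely, it would give a regular pair over
$\ZZ_p$. Hence $\deg(q)\le|Z(\vf)|$, whatever $p$ and $\lambda$ are. If
this inequality is strict, the output has degree less than $|Z(\vf)|$ or
is {\sf fail}.

Suppose that equality holds. Then the pair over $\ZZ_p$ describes all of
$Z(\vf)$, and $\lambda$ is injective on this set. So Step~3 computes the
reductions modulo $p^\kappa$ of the polynomials~\eqref{eq:interp} for
$Z=Z(\vf)$. These polynomials satisfy
\[
cq=\Phi(T,\lambda)\in\ZZ[T],\qquad
cv_k=-\frac{\partial\Phi}{\partial U_k}(T,\lambda)\in\ZZ[T].
\]
Both $\|T-\lambda(\vx)\|_1$ and $|x_k|$ are at most
$(1+\|\lambda\|_1)|\vx|$. By~\eqref{eq:interp} and
Proposition~\ref{prop:height}, the numbers $c$, $\|cq\|_1$ and
$\|cv_k\|_1$ are all at most $\Lambda$. Step~4 therefore returns the
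parametrization of $Z(\vf)$.

\paragraph{Probability.}
By Lemma~\ref{lem:prime} and Proposition~\ref{prop:homotopy}, we have
$\deg(q)=|Z(\vf\bmod p)|\ge|Z(\vf)|$ with probability at least
$\frac34\cdot\frac78=\frac{21}{32}$. We are then in the case of equality.

\paragraph{Cost.}
We have $\log\Lambda=\softO(\sH)$, and $\log p=O(\log B)$ is absorbed by
the $\softO$ notation. Step~1 costs $\softO(N^4\sH)$ bit operations.
Steps~2 and~3 cost $\softO(Lb+\sC\sH\Theta)$, by
Proposition~\ref{prop:homotopy} and Lemma~\ref{lem:lift}. Step~4 costs
$\softO(N\sC\sH)$, provided we abandon the computation of the common
denominator as soon as it exceeds $\Lambda$. This proves
Theorem~\ref{thm:main}.

\section{Proof of Propositions~\ref{prop:res} and~\ref{prop:height}}
\label{sec:res}

The only earlier statement used in the proof of
Proposition~\ref{prop:res} is Lemma~\ref{lem:start}. The construction of
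$\Res$ is classical (see~\cite{GeKaZe94}). We spell it out because some
$d_{i,j}$ may be zero and because we need~(i) in every characteristic.

\paragraph{Construction, and proof of (i).}
For $0\le i\le N$, apply Lemma~\ref{lem:start} over $\CC$ to the
multi-degrees $(\ud_k)_{k\ne i}$. It gives a system with exactly $M_i$
zeros in $\PP^\vn$, all nonsingular. By the implicit function theorem and
the compactness of $\PP^\vn(\CC)$, all systems $(F_k)_{k\neq i}$ in a
Euclidean neighbourhood $\Omega_i$ of it have exactly $M_i$ zeros. The
set $\Omega_i$ is Zariski dense.

Let $\mathbb{A}$ be the affine space over $\ZZ$ of the coefficients of
$F_0,\dots,F_N$, and let $W\subset\mathbb{A}\times\PP^\vn$ be defined by
$F_0=\dots=F_N=0$. On a standard chart of $\PP^\vn$, one monomial of each
$F_i$ equals $1$, and the equation $F_i=0$ expresses its coefficient in
terms of the others. So $W$ is a vector bundle over $\PP^\vn_\ZZ$. In
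particular it is irreducible, and $\dim W(\CC)=\dim\mathbb{A}(\CC)-1$.

The projection $\mathbb{A}\times\PP^\vn\to\mathbb{A}$ is a closed map, by the
main theorem of elimination theory~\cite[Theorem~II.4.9]{Hartshorne77}.
The image of $W$ is thus the zero set of a prime ideal $\mathfrak{p}$,
with $\mathfrak{p}\cap\ZZ=0$. Over $\CC$, this image has codimension at
least one. It contains a hyperplane above each point of $\Omega_0$,
because $M_0\ge1$, so its codimension is exactly one. Hence
$\mathfrak{p}$ is a prime of height one in a unique factorization domain.
It is generated by an irreducible polynomial $\Res$, which satisfies~(i).

\paragraph{Factorization, and proof of (ii).}
Fix complex polynomials $F_k$ for all $k\ne i$. By~(i), the polynomial
$F_i\mapsto\Res(F_0,\dots,F_N)$ vanishes exactly on the union of the
hyperplanes $F_i(\xi)=0$, where $\xi$ ranges over the common zeros of the
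fixed polynomials. Unless it is identically zero, there are only finitely
many such hyperplanes, since each gives a linear factor. By the
Nullstellensatz, we have in all cases
\begin{equation}\label{eq:poisson}
\Res(F_0,\dots,F_N)=\gamma\,F_i(\xi_1)\cdots F_i(\xi_r)
\qquad\text{for all }F_i .
\end{equation}
Here $\gamma\in\CC$, and the $\xi_\nu$'s are coordinate vectors of such
common zeros, possibly repeated. We take $r=0$ if $\gamma=0$.

Since $\Res$ is irreducible and the characteristic is zero, a generic
choice of $(F_k)_{k\ne i}$ preserves its degree in $F_i$ and makes it
squarefree. We can make this choice in $\Omega_i$. The $\xi_\nu$'s are
then distinct points of $\PP^\vn$, so $r\le M_i$. This proves~(ii).

\paragraph{Replacing a polynomial by linear forms.}
Return to arbitrary complex $F_0,\dots,F_N$. By~(ii), we have $r\le M_i$
in~\eqref{eq:poisson}. Scale each block of each $\xi_\nu$ so that its
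largest coordinate has modulus one, and adjust $\gamma$ accordingly. Then
$|F_i(\xi_\nu)|\le\|F_i\|_1$.

Let $\ell$ be a linear form in $X_{j,0},\dots,X_{j,n_j}$.
By~\eqref{eq:mahler}, the product $\prod_\nu\ell(\xi_\nu)$ has nonnegative
Mahler measure as a polynomial in the coefficients of $\ell$. So there is
such a form $\ell_{i,j}$, with all coefficients of modulus one, for which
$\prod_\nu|\ell_{i,j}(\xi_\nu)|\ge1$. Put
\[
G_i=\ell_{i,1}^{\,d_{i,1}}\cdots\ell_{i,m}^{\,d_{i,m}} .
\]
Applying~\eqref{eq:poisson} to $F_i$ and then to $G_i$, we get
\[
|\Res(\dots,F_i,\dots)|\le\max(1,\|F_i\|_1)^{M_i}\,|\gamma|
\le\max(1,\|F_i\|_1)^{M_i}\,|\Res(\dots,G_i,\dots)| .
\]
Do this for $i=0,\dots,N$ in turn, each time keeping the replacements
already made. The result is
\begin{equation}\label{eq:replace}
|\Res(F_0,\dots,F_N)|\le
|\Res(G_0,\dots,G_N)|\prod_{i=0}^N\max(1,\|F_i\|_1)^{M_i}.
\end{equation}

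\paragraph{Products of linear forms, and proof of (iii).}
Regard $D=\Res(G_0,\dots,G_N)$ as an element of the ring $\ZZ[\ell]$ of
polynomials in the coefficients of all the $\ell_{i,j}$'s. Call
\emph{bracket of block $j$} the determinant of any $n_j+1$ of the forms
$\ell_{0,j},\dots,\ell_{N,j}$. Brackets are generic determinants, so they
are irreducible in $\ZZ[\ell]$.

Over any field, suppose that no bracket vanishes. At a point of
$\PP^\vn$, at most $n_j$ forms of block $j$ vanish, hence at most $N$ forms
in all. One of the $N+1$ polynomials $G_i$ is then nonzero at that point.
By~(i), $D$ does not vanish.

Now let $\pi$ be a prime factor of $D$ in $\ZZ[\ell]$, possibly a prime
number. In the fraction field of $\ZZ[\ell]/\langle\pi\rangle$, $D$
vanishes, so some bracket does too. Thus $\pi$ divides that bracket, and
equals it up to sign. We conclude that $\pm D$ is a product of brackets.

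A bracket of block $j$ has degree $n_j+1$. By Hadamard's inequality, its
modulus on the unit torus is at most $(n_j+1)^{(n_j+1)/2}$. By~(ii), $D$
has degree at most $\sum_iM_id_{i,j}$ in the coefficients of the forms of
block $j$. On the unit torus, we therefore have
\[
|D|\le\prod_{j=1}^m(n_j+1)^{\frac12\sum_iM_id_{i,j}}
=\prod_{i=0}^Ne^{M_i\omega_i/2}.
\]
Together with~\eqref{eq:replace}, this proves~(iii).

\paragraph{Proof of Proposition~\ref{prop:height}.}
The set $Z(\vf)$ is stable under conjugation, so there is a positive
integer $c$ for which $\Phi$ is a primitive polynomial over $\ZZ$. Apply
Lemma~\ref{lem:pencil} to a system $\vg$ whose coefficients are new
indeterminates $\mathbf{Y}$. Then $R$ lies in $\ZZ[\mathbf{Y},t,T,\vU]$.
It is nonzero by~\eqref{eq:nonzero}, because $\vg$ specializes to the
start system. The distinct linear factors of $\Phi$ all divide
$R_\infty$, so $\Phi$ divides $R_\infty$ in $\ZZ[\mathbf{Y},T,\vU]$ by
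Gauss's lemma. By~\eqref{eq:mahler} and Cauchy's inequality in the
variable $t$,
\[
\log\Bigl(c\prod_{\vx\in Z(\vf)}|\vx|\Bigr)\le\mah(\Phi)\le\mah(R_\infty)
\le\log\max|R_\infty|\le\log\max|R|,
\]
where the maxima are taken on the unit torus. There, as polynomials in
$\vX$, we have $\|T-\vU\cdot\vX\|_1=N+1$ and
$\|g_i+tf_i\|_1\le2e^{\eta_i}$. Proposition~\ref{prop:res}(iii) gives
\[
\log\max|R|\le\sC\Bigl(\log(N+1)+\frac{\omega_0}2\Bigr)
+\sum_{i=1}^NM_i\Bigl(\log2+\eta_i+\frac{\omega_i}2\Bigr).
\]
Both $\log(N+1)$ and $\omega_0$ are at most $N\log2$, so the first term is
at most $\frac32\sH$ by~\eqref{eq:ineq}. Since
$\log2\le\omega_i\le\eta_i$, the sum is at most $\frac52\sH$. The total is
at most $4\sH$, as claimed.

\end{document}
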